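# Local Factors in the Error Term – The Exact Reach of the Shocks Behind Sparse Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract**

A factor that affects few variables can be absorbed into the error term of a factor model. We ask about the reverse: can an error covariance matrix be reproduced exactly by uncorrelated shocks, arbitrarily many, that each affect few variables? We answer this for $n\times n$ matrices with at most $d\ge3$ nonzero off-diagonal entries per row and condition number at most $\kappa$, where $d$ and $\kappa$ are fixed. In the worst case, the widest shock must affect $n^{\alpha^*+o(1)}$ variables, where

$$\alpha^*=\max\left\{0,\ \frac{\log(\sqrt{d-1}/\rho)}{\log(\sqrt{d-1}\,\rho)}\right\},\qquad \rho=\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$

Randomly signed random regular networks attain this exponent. Now add a fixed number of factors with bounded, orthogonal loadings. If $d-1<\rho^6$, the number of "relevant" factors equals the least number of shocks that must affect more than about $\sqrt n$ variables. If $d-1>\rho^6$, that least number can exceed $n^{3/4}$, although every eigenvalue of the error covariance is bounded.

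JEL-Classification: C38, C55

KEYWORDS: factor models, local factors, weak dependence, factor width, random graphs

## 1 Introduction

Correlated errors in a factor model are usually read as the footprint of shocks too narrow to be worth modeling. Freyaldenhoven (2021) makes this reading quantitative. His factors affect about $n^\alpha$ of the $n$ variables. Those with $\alpha>1/2$ are called relevant, and the others are moved into the error term.

This paper asks whether that move can be undone. If the errors can be resolved into narrow shocks, the number of relevant factors is also the number of wide shocks that the economy must contain. If they cannot, the error term conceals wide shocks that leave no mark on the scree plot.

To fix ideas, take a panel with no factors. Each error has unit variance and correlation $\pm c$ with nine other errors, with pairs and signs drawn at random. For $c<1/(2\sqrt8)\approx0.177$ and large $n$ this is a covariance matrix with all eigenvalues below two. For $c\le1/9$ it is generated by shocks that each hit one or two variables. For $1/9<c<1/(2\sqrt8)$, our results show that the smallest possible reach of the widest shock is $n^{\alpha^*+o(1)}$, where

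$$\alpha^*=\frac{\log\zeta_-}{\log\zeta_+}$$

and $\zeta_-<\zeta_+$ are the roots of $\zeta^2-\zeta/c+8$. This exponent crosses $1/2$ at $c=1/6$. Beyond that value, every representation contains at least $n^{3/4}$ shocks that each affect more than $\sqrt n$ variables.

We obtain the exact exponent for every degree $d\ge3$ and every condition number (Theorems 1 and 2). We use it to decide when the number of relevant factors has a structural meaning (Theorem 3). We then show that, in a Gaussian panel without factors, the concealed shocks are detectable from $O(\log n)$ observations, though never from eigenvalues alone (Theorem 4).

The smallest possible reach of the widest shock is known in linear algebra as the factor width (Boman et al. 2005). Johnston et al. (2024) bound it by the clique number for chordal sparsity patterns. Blekherman et al. (2020) study the dual cone, which consists of matrices whose small principal submatrices are positive semidefinite. They use restricted isometries to construct dense members far from the positive semidefinite cone.

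The closest work concerns relaxations of Max-Cut. Charikar et al. (2009) use correlations that decay geometrically in graph distance to build local solutions on sets of polynomial size in random regular graphs. O'Donnell and Schramm (2019) show that, for large $d$, sets of size $n^{O(1/\log d)}$ suffice to certify approximate spectral bounds. These results point to polynomial growth, but locate exponents only up to constant factors. A recent preprint (arXiv:2612.34631) applies the same kernel to factor width through a girth argument, which confines it to submatrices of logarithmic order. Our lower bound also starts from this kernel. Reaching the exact exponent requires walks longer than the diameter of the graph, and controlling them is the main technical step.

In econometrics, Chudik et al. (2011) allow infinitely many weak factors, and Mlikota (2026) derives local factors from network transmission. Farnè (2026) asks when a factor can be replaced by sparse residual links. We ask when the links can be replaced by local factors.

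Two settings motivate the question.

**Example 1. Sectoral shocks.** Suppose residual comovement among firms follows a sparse network. Our results give the group size needed to reproduce that comovement with overlapping group-specific shocks.

**Example 2. Residual risk.** Covariance estimators for asset returns often assume a sparse, well-conditioned residual covariance (Fan et al. 2013). We determine when this assumption guarantees that residual risk can be attributed to shocks affecting fewer than $\sqrt n$ assets.

## 2 A Model with Arbitrarily Many Local Shocks

We write $\psi_k$ for the $k$th largest eigenvalue. The spectral or Euclidean norm is $\|\cdot\|$, the largest absolute row sum of a matrix is $\|\cdot\|_\infty$, and $\|g\|_0$ counts nonzero entries. The $i$th unit vector is $\iota_i$. Constants $c,C>0$ do not depend on $n$ and may change between lines.

The observed variables have covariance matrix

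$$\Sigma=\Lambda\Lambda'+\Omega,\qquad \Lambda=[\lambda_1,\dots,\lambda_r].$$

**Assumption 1.** *The number $r\ge0$ is fixed. The columns of $\Lambda$ are orthogonal, its entries are bounded, and $\|\lambda_k\|^2\asymp n^{\alpha_k}$ with $1\ge\alpha_1\ge\dots\ge\alpha_r\ge0$.*

**Assumption 2.** *For fixed $d\ge3$ and $\kappa>1$, $\Omega$ belongs to the class $\mathcal E_n(d,\kappa)$ of symmetric matrices with at most $d$ nonzero off-diagonal entries per row and eigenvalues in $[1,\kappa]$.*

Assumption 1 follows from Assumptions 1(b) and 2 of Freyaldenhoven (2021). It does not require sparse loadings. Assumption 2 implies bounded absolute row sums, the usual condition for weak cross-sectional dependence (Bai and Ng 2002). Its lower bound of one is a choice of units.

Throughout, $q=d-1$, and $\rho$ and $\alpha^*$ are as in the abstract.

### 2.1 Defining the number of wide shocks

A *representation* of $\Sigma$ is a factorization $\Sigma=GG'$ with any number of columns. Each column holds the loadings on one of a set of uncorrelated shocks. For Gaussian data, all representations are observationally equivalent.

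Let $\mathcal L_z$ be the convex cone generated by the matrices $gg'$ with $\|g\|_0\le z$. Define

$$w(\Sigma)=\min\{z:\Sigma\in\mathcal L_z\},\qquad r_z(\Sigma)=\min\{\operatorname{rank}R:\ R\succeq0,\ \Sigma-R\in\mathcal L_z\}.$$

Thus $w$ is the factor width, and $r_z$ is the least number of shocks affecting more than $z$ variables in any representation. "Wide" refers only to the number of variables affected, so a wide shock may have small loadings.

For a threshold $\tau$, the number of relevant factors is $r_1=\#\{k:\alpha_k>\tau\}$. Our question is whether $r_z(\Sigma)=r_1$ when $z$ is slightly larger than $n^\tau$.

## 3 The Reach of the Error Term

We begin with two elementary facts. The first is Maurey's sampling argument (Pisier 1981). The second reduces to the bound of Guttman (1954) when $z=1$.

**Lemma 1.** *For an integer $z\ge2$, a vector $g$ and a symmetric matrix $G$, the following matrices belong to $\mathcal L_z$:*

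$$gg'+\frac{\|g\|_1}{z-1}\operatorname{diag}(|g|),\qquad gg'+\frac{\|g\|^2}{z-1}I,\qquad G^2+\frac{\|G\|_\infty^2}{z-1}I .$$

*Proof.* Draw $i_1,\dots,i_z$ independently from a distribution $p$ on the support of $g$, and put $y=z^{-1}\sum_j(g_{i_j}/p_{i_j})\iota_{i_j}$. Then

$$\mathbb E\,yy'=(1-1/z)\,gg'+z^{-1}\operatorname{diag}(g_i^2/p_i)\in\mathcal L_z .$$

The cone also contains all nonnegative diagonal matrices. Taking $p_i\propto|g_i|$ gives the first claim, and $p_i\propto g_i^2$ gives the second. Summing the first over the columns of $G$ gives the third. □

**Lemma 2.** *If $W\in\mathcal L_z$, then $\|W\|\le z\max_iW_{ii}$. Hence $\psi_{r_z(\Sigma)+1}(\Sigma)\le z\max_i\Sigma_{ii}$.*

*Proof.* If $\|g\|_0\le z$, then $(g'x)^2\le z\sum_ig_i^2x_i^2$. Sum over the generators of $W$. The second claim follows from Weyl's inequality. □

### 3.1 Constructing local shocks

**Theorem 1.** *For every $\varepsilon>0$ there are $\delta,C>0$ such that $\Omega-\delta I\in\mathcal L_z$ for all $n$, all $\Omega\in\mathcal E_n(d,\kappa)$ and all $z\ge Cn^{\alpha^*+\varepsilon}$. If $q<\rho^2$, it suffices that $z\ge C$.*

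*Proof.* Write $\Omega=\frac{\kappa-1}{2}(y_0I-Y)$, where $\|Y\|\le1$ and $y_0=(\rho+\rho^{-1})/2$. Take $\rho_1\in(1,\rho)$ close to $\rho$, and put $y_1=(\rho_1+\rho_1^{-1})/2<y_0$. We will find symmetric matrices $G_i$ with

$$y_1I-Y=\sum_iG_i^2,\qquad \sum_i\|G_i\|_\infty^2\le Cn^{\alpha^*+\varepsilon}. \tag{1}$$

Lemma 1 then proves the theorem: half of the slack $(y_0-y_1)I$ pays for the diagonal term, and the other half provides $\delta$.

Let $\mathsf T_j$ be the $j$th Chebyshev polynomial and put $D_j=\mathsf T_j(y_1)I-\mathsf T_j(Y)$. Since $\mathsf T_{2j}=2\mathsf T_j^2-1$,

$$D_j=\frac{D_j^2}{2\mathsf T_j(y_1)}+\frac{D_{2j}}{4\mathsf T_j(y_1)}.$$

Iterate up to a large, fixed power of two, $J$. This writes $D_1=y_1I-Y$ as a fixed number of squares of matrices with bounded row sums, plus a positive multiple of $I-H$, where $H=\mathsf T_J(Y)/\mathsf T_J(y_1)$.

A row of $H$ has at most $3q^J$ nonzero entries. Therefore

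$$\|H\|\le\mu:=2\rho_1^{-J}<1,\qquad \|H\|_\infty\le b:=2q^{J/2}\mu .$$

If $q<\rho^2$, choose $\rho_1>\sqrt q$ and $J$ so large that $b<1$. The binomial series gives $\|(I-H)^{1/2}\|_\infty\le2$, so the sum in (1) is bounded.

Otherwise $b>1$. For every $N\ge1$,

$$2(I-H)=(I-H)^2+\sum_{j=0}^{N-2}\frac{N-1-j}{N}\big[(I-H^2)H^j\big]^2+\frac1N\big(I-H^{2N}\big).$$

The last matrix has a square root within $\mu^{2N}$ of $I$ in spectral norm. The absolute row sums of that root are thus at most $1+\sqrt n\,\mu^{2N}$. Altogether, the sum in (1) is at most $C(b^{2N}+n\mu^{4N})$.

With $N=\lceil\log n/(2\log(b/\mu^2))\rceil$, this is at most $Cn^{\log b/\log(b/\mu^2)}$. The exponent tends to $\alpha^*$ as $J\to\infty$ and then $\rho_1\to\rho$. □

### 3.2 Can the shocks be more local?

For lower bounds we take $n$ even. Let $A$ be the adjacency matrix of a uniformly random simple $d$-regular graph whose edges carry independent uniform signs. Put

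$$\Omega_\theta=\theta I-A,\qquad \theta=\sqrt q\,(\rho+\rho^{-1}).$$

Note that $(\theta+2\sqrt q)/(\theta-2\sqrt q)=\kappa$. The next result gives a matrix that has nonnegative inner product with every local shock and negative inner product with $\Omega_\theta$.

**Proposition 1.** *Suppose $q>\rho^2$. Let $0<\tau<\alpha^*$ and $\varepsilon>0$, and put $\gamma=\tau(1-\alpha^*)/(2\alpha^*)$. There are $c>0$ and nonrandom polynomials $P_n$ such that, with probability tending to one, $\|A\|\le2\sqrt q+\varepsilon$ and $M=P_n(A)$ satisfies:*

*(a) $x'Mx\ge0$ whenever $\|x\|_0\le n^\tau$;*

*(b) $\operatorname{tr}(M\Omega_\theta)\le-cn$;*

*(c) $\|M\|\le n^{\gamma+\varepsilon}$ and $\max_iM_{ii}\le n^\varepsilon$.*

The proof is in the Appendix. The bound on $\|A\|$ is known (Mohanty et al. 2020).

**Theorem 2.** *For all $d\ge3$ and $\kappa>1$,*

$$\max_{\Omega\in\mathcal E_n(d,\kappa)}w(\Omega)=n^{\alpha^*+o(1)}.$$

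*If $q>\rho^2$, then also $\log w(\Omega_\theta)/\log n\to\alpha^*$ in probability.*

*Proof.* Suppose $q>\rho^2$. Parts (a) and (b) give $w(\Omega_\theta)>n^\tau$ for every $\tau<\alpha^*$. For any $\kappa'>\kappa$, a fixed multiple of $\Omega_\theta$ lies in $\mathcal E_n(d,\kappa')$ with probability tending to one. Theorem 1 and continuity of $\alpha^*$ in $\kappa$ give the second claim.

Running the construction with a condition number slightly below $\kappa$ places it in $\mathcal E_n(d,\kappa)$ after rescaling, which gives the first claim. For odd $n$, append one uncorrelated variable. If $q\le\rho^2$, Theorem 1 suffices. □

Table 1 reports the two resulting thresholds.

| $d$ | 3 | 5 | 9 | 28 | 65 |
|---|---|---|---|---|---|
| $\alpha^*>0$ once $\kappa$ exceeds | 34.0 | 9 | 4.38 | 2.18 | 1.65 |
| $\alpha^*>1/2$ once $\kappa$ exceeds | 300.4 | 75.6 | 34.0 | 13.9 | 9 |

Table 1: Rounded critical condition numbers. Below the first threshold, shocks of bounded reach always suffice.

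**Remark 1.** Negative correlations are not the cause. Let $\hat A$ be the unsigned adjacency matrix of the two-fold cover defined by $-A$ (Bilu and Linial 2006). Its spectrum combines those of $-A$ and of the unsigned graph. By Friedman (2008), the eigenvalues of $\theta I+\hat A$ therefore lie in $[\theta-2\sqrt q-o(1),\theta+d]$ with probability tending to one. The map $g\mapsto(g_{i^+}-g_{i^-})/\sqrt2$ turns any representation of this matrix into one of $\Omega_\theta$ without enlarging supports. So the lower bound also holds for a well-conditioned matrix with nonnegative entries.

**Remark 2.** The lower bound survives if we measure the size of a shock by $\|g\|_1^2/\|g\|^2$. Suppose all shocks in a representation of $\Omega_\theta$ have size at most $n^{\tau_0}$ in this sense, with $\tau_0<\tau<\alpha^*$. By Lemma 1, adding a nonnegative diagonal matrix of trace $O(n^{1+\tau_0-\tau})$ moves $\Omega_\theta$ into $\mathcal L_{n^\tau}$. This contradicts Proposition 1.

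The bound does not survive if a fixed share of each shock's squared loadings may fall outside its group. By polynomial approximation, the columns of $\Omega^{1/2}$ then have groups of bounded size.

## 4 Determining the Number of Wide Shocks

### 4.1 When the relevant factors are all there is

Fix $\tau\in(0,1)$. As in Freyaldenhoven (2021), let the integer $z$ satisfy $z/n^\tau\to\infty$ and $z=n^{\tau+o(1)}$.

**Theorem 3.** *Under Assumption 1:*

*(a) If $\tau>\alpha^*$, then $r_z(\Sigma)=r_1$ for all large $n$, uniformly over $\Omega\in\mathcal E_n(d,\kappa)$.*

*(b) If $\tau<\alpha^*$ and $\Omega=\Omega_\theta$, then for every $\varepsilon>0$, with probability tending to one,*

$$r_z(\Sigma)\ge n^{1-\tau(1-\alpha^*)/(2\alpha^*)-\varepsilon}.$$

*The same bound holds for some $\Omega\in\mathcal E_n(d,\kappa)$, for all large even $n$.*

*Proof.* (a) The diagonal of $\Sigma$ is bounded. If $r_1\ge1$, then $\psi_{r_1}(\Sigma)\ge cn^{\alpha_{r_1}}$, which is of larger order than $z$. Lemma 2 therefore gives $r_z\ge r_1$.

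Conversely, $\sum_{k>r_1}\|\lambda_k\|^2=O(n^\tau)=o(z)$. By Lemma 1 and Theorem 1,

$$\Big(\sum_{k>r_1}\lambda_k\lambda_k'+\delta I\Big)+(\Omega-\delta I)\in\mathcal L_z ,$$

so $r_z\le r_1$.

(b) Write $\Sigma=W+R$ with $W\in\mathcal L_z$, $R\succeq0$ and $\operatorname{rank}R=r_z$. Put

$$D=\Omega_\theta-W=R-\Lambda\Lambda'.$$

The second expression shows that $D$ has at most $r_z$ positive and at most $r$ negative eigenvalues. The first, with Lemma 2, shows that $-CzI\preceq D\preceq CI$. So the nuclear norm of $D$ is at most $C(r_z+z)$.

Apply Proposition 1 with a threshold slightly above $\tau$. Since $\operatorname{tr}(MW)\ge0$,

$$cn\le-\operatorname{tr}(M\Omega_\theta)\le-\operatorname{tr}(MD)\le Cn^{\gamma+\varepsilon/2}(r_z+z),$$

where $\gamma=\tau(1-\alpha^*)/(2\alpha^*)$. Because $\tau+\gamma<(1+\alpha^*)/2<1$, the term in $z$ is negligible for small $\varepsilon$. The last claim follows by lowering $\kappa$ slightly, as in Theorem 2. □

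At $\tau=1/2$, the condition $\alpha^*<1/2$ reads $d-1<\rho^6$. Under it, consistent estimators of $r_1$ also count the shocks that must be wide. When $d-1>\rho^6$, the exponent in (b) exceeds $3/4$ for small $\varepsilon$, while $r_1$ stays fixed.

Part (a) also links two kinds of weak factor. A factor with small loadings on every variable and eigenvalue $O(n^\tau)$ can be replaced exactly by local shocks of reach $z$.

### 4.2 Detecting concealed shocks

**Theorem 4.** *Let $x_1,\dots,x_T$ be independent $N(0,\Sigma)$, and let $0<\tau<\alpha^*$. For $T\ge C\log n$ there is a test of $H_0:\Sigma\in\mathcal L_{n^\tau}$ whose size tends to zero and whose power against $\Omega_\theta$ tends to one. It uses $d$, $\kappa$ and $\tau$, but not the graph or the signs. For any $T$, no test based only on the sample eigenvalues has power against $\Omega_\theta$ above its size.*

*Proof.* Reserve the last $\lceil\log n\rceil$ observations. Round the off-diagonal sample covariances of the others to the nearest integers, and call the result $-\hat A$. Put $\hat M=P_n(\hat A)$. Reject if $\hat M$ satisfies Proposition 1(a) and $x_t'\hat Mx_t<0$ for every reserved observation.

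Under $H_0$, condition on an $\hat M$ that satisfies (a). Then $x_t'\hat Mx_t$ has nonnegative mean. A centered Gaussian quadratic form $Y\not\equiv0$ obeys $\mathbb EY^4\le15(\mathbb EY^2)^2$, so

$$P(Y\ge0)\ge\frac{(\mathbb E|Y|)^2}{4\,\mathbb EY^2}\ge\frac1{60}.$$

The size is thus at most $(59/60)^{\log n}$.

Under $\Omega_\theta$, Bernstein's inequality and a union bound give $\hat A=A$ with probability tending to one. The form $x_t'Mx_t$ has mean at most $-cn$ and variance at most $Cn^{1+2\gamma+2\varepsilon}$. Since $2\gamma<1$, Chebyshev's inequality and a union bound show that the test rejects.

Finally, the diagonal matrix with the eigenvalues of $\Omega_\theta$ satisfies $H_0$. By rotation invariance, it gives the sample eigenvalues the same distribution. □

Checking (a) is an exhaustive search. Theorem 4 therefore describes the information in the data and does not supply a fast procedure.

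## 5 Concluding Remarks

Weak dependence of errors and locality of the underlying shocks are different properties. For sparse, well-conditioned error covariances, the gap between them has an exact exponent. Above that exponent, counting relevant factors also counts the shocks that must be wide. Below it, the errors can require polynomially many more.

We have not settled the boundary cases $\tau=\alpha^*$ in Theorem 3 and $q=\rho^2$ for bounded reach. We also do not claim that the count in Theorem 3(b) is sharp.

## Appendix: Proof of Proposition 1

The matrix $M$ is built from a geometrically weighted sum of signed walks. We enlarge each small set of variables to a set $U$ whose outgoing walks spread out. Walks that leave $U$ then cancel because of their random signs. Walks that stay in $U$ give a positive definite matrix.

### A.1 Notation and parameters

In this appendix $e,f$ are directed edges, $\bar e$ is the reversal of $e$, and $\sigma_e=\sigma_{\bar e}$ is its sign. Write $e\to f$ if $f$ starts where $e$ ends and $f\ne\bar e$. All walks are nonbacktracking. An $\ell$-step walk is a sequence $e_0\to\dots\to e_\ell$, and its sign is the product of its $\ell+1$ edge signs. Define

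$$Q(e,f)=1\{e\to f\},\qquad B(e,f)=\sigma_fQ(e,f),\qquad V_\ell=\operatorname{diag}(\sigma)B^\ell .$$

Then $V_\ell(e,f)$ sums the signs of the $\ell$-step walks from $e$ to $f$, and $V_\ell(e,f)=V_\ell(\bar f,\bar e)$.

Let $A_0=I$, and let $A_\ell(i,j)$ sum the signs of the walks with $\ell$ edges from vertex $i$ to vertex $j$. A subscript $H$ or $U$ restricts walks to a subgraph $H$, or to the subgraph induced by $U$. We have $\|A_\ell\|\le d\|B^{\ell-1}\|$ and $\|A_{\ell,U}\|\le d\|Q_U^{\ell-1}\|$.

In any signed simple graph with degree matrix $D$,

$$A_2=A^2-D,\qquad A_{\ell+1}=AA_\ell-(D-I)A_{\ell-1}\quad(\ell\ge2).$$

Summing gives a truncated form of the Ihara–Bass identity. For $L\ge2$,

$$\big(I-tA+t^2(D-I)\big)\sum_{\ell=0}^Lt^\ell A_\ell=(1-t^2)I-t^{L+1}A_{L+1}+t^{L+2}(D-I)A_L. \tag{2}$$

In the regular graph, $A_\ell=p_\ell(A)$ for a polynomial $p_\ell$ of degree $\ell$.

Choose $\tilde\rho\in(\rho,\sqrt q)$ close to $\rho$, and set

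$$t=\tilde\rho/\sqrt q,\qquad \tilde\alpha=\frac{\log(1/t)}{\log(qt)}.$$

Then $\tilde\alpha$ is close to $\alpha^*$. Choose $\tau<\beta<\beta'<\tilde\alpha$ with $\beta$ close to $\tau$, and put

$$k=\lfloor(1-\beta')\log_qn\rfloor-1,\qquad L=\Big\lceil\frac{\beta\log n}{\log(1/t)}\Big\rceil\le2\log_qn+1 .$$

These choices give

$$t^L\le n^{-\beta},\qquad \tilde\rho^{L}\asymp n^{\beta(1-\tilde\alpha)/(2\tilde\alpha)}\le n^{(1-\tilde\alpha)/2},\qquad \tilde\rho^Lq^{-k/2}=O\big(n^{-(\tilde\alpha-\beta')/2}\big). \tag{3}$$

All walk lengths below are at most $3\log_qn=O(k)$.

### A.2 Small subgraphs

Let $m(U)$ be the number of edges inside $U$.

**Lemma 3.** *With probability tending to one:*

*(G1) $(1-\frac1{k+1})\,m(U)\le|U|$ whenever $|U|\le n^\beta$;*

*(G2) for each $i\le4\log_qn$, there are at most $q^i\log n$ cycles of length $i$.*

*Proof.* Work in the configuration model, which is simple with probability bounded away from zero. Deleting a vertex of degree at most one preserves a violation of (G1). It therefore suffices to exclude subgraphs of minimum degree at least two with $v\le n^\beta$ vertices, $m$ edges and $\chi=m-v>m/(k+1)$.

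Choose two half-edges at each vertex, then $2\chi$ more, then a pairing. The expected number of such subgraphs is at most

$$\binom nv\binom d2^v\binom{dv}{2\chi}\frac{(2m-1)!!}{(dn-2m)^m}.$$

Use $\binom nv\le(\mathrm en/v)^v$, $(2m-1)!!\le2(2m/\mathrm e)^m$ and $(m/v)^v\le\mathrm e^\chi$, together with $2m/d\le v\le(k+1)\chi$. The expectation is at most

$$2\,q^v(v/n)^\chi(Ck)^{2\chi}\mathrm e^{Cm^2/n}\le\big(Ck^2q^{k+1}n^{\beta-1}\big)^\chi\le\big(Ck^2n^{\beta-\beta'}\big)^\chi .$$

The sum over $\chi\ge1$ and $v\le(k+1)\chi$ tends to zero.

The expected number of $i$-cycles is at most $q^i/i$. Markov's inequality, applied to the sum of the cycle counts weighted by $q^{-i}$, gives (G2). □

From now on, fix a graph satisfying (G1) and (G2).

**Lemma 4.** *Fix $\eta\in(0,1/4]$. For every subgraph $H$ with $N\le n^\beta$ vertices,*

$$\|Q_H^\ell\|\le k^C\min\big\{q^{\ell/2},\ N^C,\ N+q^{(\ell-k)/2+\eta k}\big\}.$$

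*Proof.* By (G1) and the max-flow min-cut theorem, each edge can divide a mass $1-1/k$ between its endpoints so that no vertex receives more than one. Let $\pi(e)$ be the mass given to the initial vertex of $e$. Then $\pi(e)+\pi(\bar e)=1-1/k$, and

$$\sum_{f:\,e\to f}\pi(f)\le1-\pi(\bar e)=\pi(e)+1/k. \tag{4}$$

Call $e$ *low* if $\pi(e)\le\eta$, and *high* if $\bar e$ is low. For large $k$, no edge is both.

If $e$ is not low, the right side of (4) is at most $(1+1/(\eta k))\pi(e)$. So the number of $a$-step walks from a given edge that contain no low edge is at most $\eta^{-1}(1+1/(\eta k))^a\le C$.

Let $X_a$ be the matrix counting these walks. Its row sums are at most $C$ and its column sums at most $q^a$. By reversal, the matrix $Y_b$ counting $b$-step walks with no high edge has column sums at most $C$ and row sums at most $q^b$.

Call a walk *tame* if no low edge is followed, at any later point, by a high edge. Splitting at the first low edge shows that the matrix of tame $\ell$-step walks is entrywise at most

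$$X_\ell+Y_\ell+\sum_{a+b=\ell-1}X_aQ_HY_b .$$

This matrix has entries at most $Ck$ and norm at most $Ckq^{\ell/2}$. Its norm is thus at most $Ck\min\{q^{\ell/2},N\}$.

By (4), $\pi$ rises by at most $1/k$ per step. A walk that is not tame therefore contains a stretch of $j=\lfloor(1-2\eta)k\rfloor-3$ steps on which no edge is low or high. In particular, every walk of at most $k/3$ steps is tame. Cutting $\ell$ into boundedly many such pieces proves the first two bounds.

The matrix $X^\circ$ counting these stretches has row and column sums at most $C$. The matrix of walks that are not tame is entrywise at most $\sum_aQ_H^aX^\circ Q_H^{\ell-j-a}$. By the first bound, its norm is at most $k^Cq^{(\ell-j)/2}$. Adding the tame part proves the third bound. □

Call a set $Z$ of directed edges *spread* if every $(k-2)$-step walk starting in $Z$ is a path, and at most $k^{C_1}$ of these walks end in any given directed edge. Here $C_1$ is the constant supplied by the next proof. Subsets of spread sets are spread.

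**Lemma 5.** *Every nonempty vertex set $S$ with $|S|\le n^\beta/k^3$ lies in a set $U$ with $|U|\le3k^2|S|$ and the following properties. The set $Z$ of edges leaving $U$ is spread, and no walk of at most $k-2$ steps starting in $Z$ returns to $U$.*

*Proof.* Let $U$ maximize $\Phi(U)=(1-1/k)m(U)-|U|$ among supersets of $S$ of size at most $n^\beta$. By (G1),

$$-|S|\le\Phi(U)\le-\frac{m(U)}{k(k+1)}.$$

Hence $|U|\le|S|+m(U)\le3k^2|S|$. There is room to add $k^2$ further vertices. By maximality, any extension of the graph induced on $U$ by $a$ edges and $b\le k^2$ vertices satisfies

$$a-b\le a/k. \tag{5}$$

Suppose a walk with at most $k-1$ edges starts in $Z$ and then returns to $U$ or revisits a vertex. Stopping at the first such time gives $a-b=1$ with $a<k$, contradicting (5).

Now fix a directed edge $f$. Add the $(k-2)$-step walks from $Z$ to $f$ one at a time, skipping any that contributes no new edge. Each added walk after the first joins two existing vertices, so it raises $a-b$ by at least one. It adds at most $k-1$ edges.

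After $k+1$ additions we would have $a-b\ge k$ and $a\le k^2-1$, contradicting (5). All these walks therefore lie in a subgraph with at most $k^2$ edges. The second bound of Lemma 4 shows that there are at most $k^{C_1}$ of them. □

### A.3 Cancellation from the signs

Expectations are now over the signs only. The first lemma uses the trace method, in the manner of Bordenave (2020) and Mohanty et al. (2020).

**Lemma 6.** *Uniformly in $1\le\ell\le3\log_qn$,*

$$\mathbb E\|B^\ell\|^2\le n^{o(1)}q^\ell,\qquad \mathbb E\sum_{(e,f):\ f\text{ ends at an endpoint of }e}B^\ell(e,f)^2\le n^{o(1)}q^\ell .$$

*Proof.* Consider a connected subgraph with $m=O(\log n)$ edges and boundedly many leaves. By (G1), its edge count exceeds its vertex count by $O(1)$. It thus has boundedly many vertices of degree other than two.

Starting from any of its vertices or cycles, it can be built by adding boundedly many edge-disjoint walks, each beginning at an existing vertex. So at most $(\log n)^Cq^m$ such subgraphs contain a given vertex, and at most $(\log n)^Cq^{m-i}$ contain a given $i$-cycle. By Lemma 4, each supports at most $(\log n)^C$ walks of the lengths considered.

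For fixed $j$, expand $\operatorname{tr}(B^\ell B^{\ell\prime})^j$ as a sum over $2j$ linked walks. A term has expectation one if every undirected edge is used an even number of times, and zero otherwise. In the first case the union is connected, with at most $j(\ell+1)$ edges and at most $4j$ leaves. Hence

$$\mathbb E\|B^\ell\|^{2j}\le n(\log n)^{C_j}q^{j\ell}.$$

Since $j$ is arbitrary, the first claim follows.

In the second sum, a contributing pair of walks has a connected union with at most $\ell+1$ edges and at most two leaves. This union contains a cycle. Choose that cycle first, using (G2), and then the rest. There are at most $(\log n)^Cq^\ell$ contributing pairs. □

For a function $g$ of independent signs, write $g=\mathbb E_{\sigma_e}g+\sigma_e\,\partial_eg$. The next lemma is a decoupling inequality. Markov's polynomial inequality is used on the discrete cube in a related way by Eskenazis and Ivanisvili (2020).

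**Lemma 7.** *Let $g^1,\dots,g^N$ be vectors indexed by undirected edges, whose entries are polynomials of degree at most $\ell$ in the signs. Then*

$$\mathbb E\max_i\Big|\sum_e(\sigma_eg^i_e-\partial_eg^i_e)\Big|\le2(\ell+1)^2\sqrt{2\log(2N)}\ \mathbb E\max_i\|g^i\| .$$

*Proof.* Let $J$ contain each edge independently with probability $p$, and put

$$\Psi_i(p)=\mathbb E_J\sum_{e\in J}\sigma_e\,\mathbb E_{\sigma_J}g^i_e .$$

Given $J$ and the signs outside $J$, the inner sum is linear in independent signs. The subgaussian maximal inequality and Jensen's inequality give

$$\mathbb E\max_i|\Psi_i(p)|\le\sqrt{2\log(2N)}\ \mathbb E\max_i\|g^i\|\qquad(0\le p\le1).$$

A monomial of degree $a$ in $g_e^i$ contributes nothing if it contains $\sigma_e$. Otherwise it is multiplied by $p(1-p)^a\sigma_e$. So $\Psi_i$ is a polynomial in $p$ of degree at most $\ell+1$, and

$$\Psi_i'(0)=\sum_e(\sigma_eg^i_e-\partial_eg^i_e).$$

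Markov's inequality $\|\Psi'(0)\|\le2(\ell+1)^2\sup_{[0,1]}\|\Psi\|$ holds in any normed space, by duality. Apply it with the norm $\mathbb E\max_i|\cdot|$. □

**Lemma 8.** *Fix $\eta>0$. With probability tending to one, for all $k-2\le\ell\le3\log_qn$ and all spread sets $Z$,*

$$\|(V_\ell)_{Z,\bar Z}\|\le n^\eta q^{(\ell-k)/2}.$$

*Proof.* Put $j=\ell-k+2$, and fix a power of two $m$. Consider all pairs $(Z,Y)$ with $Z$ spread, $m/2<|Z|\le m$ and $1\le|Y|\le m$. There are at most $(dn)^{2m}$ pairs, and this family does not depend on the signs.

Splitting each walk after $k-2$ steps gives

$$1_Z'V_\ell1_Y=\sum_eu(e)\,\sigma_e\,v(e),\qquad v=B^j1_Y .$$

Here $u(e)$ sums the signs of the $(k-2)$-step walks from $Z$ to $e$, omitting the factor $\sigma_e$. Since $Z$ is spread, $|u(e)|\le k^{C_1}$ and $u(e)$ does not depend on $\sigma_e$.

Apply Lemma 7 to $g_e=u(e)v(e)/\sqrt{|Y|}$, combining the two orientations of each edge. We have $\|g\|\le Ck^{C_1}\|B^j\|$. By Lemma 6, the right side of Lemma 7 is at most $n^{o(1)}\sqrt m\,q^{j/2}$.

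It remains to bound the derivative terms. Let $B_{(e)}$ be $B$ with $\sigma_e$ flipped. The matrix $B-B_{(e)}$ equals $-2B_{(e)}$ in columns $e,\bar e$ and vanishes elsewhere. Telescoping $B^j-B_{(e)}^j$ gives

$$|\partial_ev(e)|\le\sum_{i=1}^j\ \sum_{f\in\{e,\bar e\}}|B_{(e)}^i(e,f)|\ |(B^{j-i}1_Y)(f)| .$$

By the Cauchy–Schwarz inequality, simultaneously for all pairs,

$$\sum_e|\partial_eg_e|\le Ck^{C_1}\sum_{i=1}^j\Big(\sum_e\sum_{f\in\{e,\bar e\}}B_{(e)}^i(e,f)^2\Big)^{1/2}\|B^{j-i}\| .$$

Each $B_{(e)}$ has the distribution of $B$. By Lemma 6, the right side has expectation at most $n^{o(1)}q^{j/2}$.

Sum over the $O(\log^2n)$ choices of $m$ and $\ell$, and use Markov's inequality. With probability tending to one,

$$|1_Z'V_\ell1_Y|\le n^{\eta/2}q^{(\ell-k)/2}\sqrt{|Z||Y|} \tag{6}$$

whenever $Z$ is spread and $|Y|\le|Z|$. By reversal, (6) holds for all sizes when both $Z$ and $\bar Y$ are spread.

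Finally, a nonnegative unit vector with sorted entries equals $\sum_i(x_i-x_{i+1})1_{\{1,\dots,i\}}$, and $\sum_i(x_i-x_{i+1})\sqrt i\le C\sqrt{\log n}$. Splitting arbitrary vectors into positive and negative parts therefore turns (6) into the norm bound, at a cost of $C\log n$. □

### A.4 Completing the proof

Fix a sufficiently small $\eta>0$. Work on the event of Lemma 8. By Lemma 6 and Markov's inequality, we may also assume that, for $1\le\ell\le3\log_qn$,

$$\|A_\ell\|\le n^\eta q^{\ell/2},\qquad |\operatorname{tr}A_\ell|\le n^{1/2+\eta}q^{\ell/2}. \tag{7}$$

The trace bound uses the Cauchy–Schwarz inequality over the $O(n)$ possible pairs of first and last edges.

For $\xi\ge1$, the recurrence gives $|p_\ell(\pm\sqrt q(\xi+\xi^{-1}))|\ge q^{\ell/2}\xi^\ell$. Taking $\ell=\lfloor\log_qn\rfloor$ in (7) yields $\|A\|\le2\sqrt q+\varepsilon$.

Define

$$M_0=\sum_{\ell=0}^Lt^\ell A_\ell,\qquad M=A^jM_0A^j,$$

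where the fixed integer $j$ is chosen below.

**Part (a).** If $\|x\|_0\le n^\tau$, then $A^jx$ is supported on a set $S$ of size $O(n^\tau)$. Take $U$ and $Z$ from Lemma 5. It suffices to show that $(M_0)_{U,U}$ is positive definite.

Split each walk from $U$ to $U$ that leaves $U$ at its first exit and its last entry. It consists of $a$ edges inside $U$, an $i$-step walk from $Z$ to $\bar Z$, and $b$ edges inside $U$. The nonbacktracking condition at the two junctions is automatic, and $i>k-2$ by Lemma 5. Lemmas 4 and 8 give

$$\|(A_\ell)_{U,U}-A_{\ell,U}\|\le d\sum_{\substack{a+i+b+1=\ell\\ i>k-2}}\|A_{a,U}\|\,\|(V_i)_{Z,\bar Z}\|\,\|A_{b,U}\|\le n^{2\eta}q^{(\ell-k)/2}.$$

Put $M_U(s)=\sum_{\ell\le L}s^\ell A_{\ell,U}$. By (3),

$$\|(M_0)_{U,U}-M_U(t)\|=o(1). \tag{8}$$

The third bound of Lemma 4 and (3) also give

$$t^L\big(\|A_{L,U}\|+\|A_{L+1,U}\|\big)\le k^C\big(n^{-\beta}|U|+\tilde\rho^Lq^{-k/2+\eta k}\big)=o(1).$$

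Apply (2) to the graph induced on $U$, at any $s\in[0,t]$. Its right side has smallest singular value at least $(1-t^2)/2$. The first factor on its left side has norm at most $2d$. Hence every eigenvalue of the symmetric matrix $M_U(s)$ has modulus at least $(1-t^2)/(4d)$.

Since $M_U(0)=I$, continuity in $s$ shows that all these eigenvalues are positive. With (8), this proves (a).

**Part (b).** For a polynomial $h$, let $\omega_0(h)$ be the coefficient of $p_0$ in its expansion in the $p_\ell$. This is the integral of $h$ against the Kesten–McKay measure $\nu$, which is supported on $[-2\sqrt q,2\sqrt q]$ (McKay 1981). Put

$$\omega_t(h)=\sum_\ell t^\ell\omega_0(p_\ell h).$$

For fixed $h$, the product $p_\ell h$ is a combination, with bounded coefficients, of the $p_i$ with $|i-\ell|\le\deg h$. The sum is therefore finite, and (3) and (7) give

$$n^{-1}\operatorname{tr}(M_0h(A))=\omega_t(h)+O\big(\tilde\rho^Ln^{-1/2+\eta}\big)=\omega_t(h)+o(1). \tag{9}$$

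Let $\tilde\theta=1/t+qt$. Then $\tilde\theta>\theta$, because $\tilde\rho>\rho$. Identity (2) implies

$$\omega_t\big((\tilde\theta-x)h\big)=(1/t-t)\,\omega_0(h).$$

Apply this to $(h(x)-h(\tilde\theta))/(\tilde\theta-x)$ and use $\omega_t(1)=1$. We obtain

$$\omega_t(h)=a_0\,h(\tilde\theta)+\Big(\frac1t-t\Big)\int\frac{h(x)}{\tilde\theta-x}\,d\nu,\qquad a_0=1-\Big(\frac1t-t\Big)\int\frac{d\nu}{\tilde\theta-x}.$$

To sign $a_0$, put $t_-=1/(qt)<q^{-1/2}<t$, which gives the same value of $\tilde\theta$. The series $\sum t_-^\ell p_\ell$ converges uniformly on the support of $\nu$. Integrating (2) at $t_-$ gives

$$\int\frac{d\nu}{\tilde\theta-x}=\Big(\frac1{t_-}-t_-\Big)^{-1}.$$

Since $1/t-t<1/t_--t_-$, we have $a_0>0$. Now take $h(x)=x^{2j}(\theta-x)$. Then

$$\omega_t(h)=-a_0(\tilde\theta-\theta)\,\tilde\theta^{2j}+O\big((2\sqrt q)^{2j}\big),$$

which is negative for a sufficiently large fixed $j$. Equation (9) proves (b).

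**Part (c).** By (3) and (7), $\|M\|\le Cn^\eta\tilde\rho^L$. This is at most $n^{\gamma+\varepsilon}$ when $\tilde\rho-\rho$, $\beta-\tau$ and $\eta$ are small enough.

Finally, $A^j\iota_i$ has bounded norm and bounded support. The corresponding set $U$ has $O(k^2)$ vertices. The second bound of Lemma 4 and (8) give $M_{ii}\le k^C\le n^\varepsilon$. □
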